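# SEPARATION WITHOUT CONCENTRATION IN QUANTUM ESTIMATION FOR THE GAUSSIAN $P$-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's scheme for estimating a quantum Gaussian state gathers the common amplitude of $n$ samples into one mode. Tsuda, Matsumoto and Hayashi found that random errors of the beam splitters ruin this operation as $n$ grows. The estimation, however, only requires that the common amplitude be separated from the remaining light. We determine, up to absolute constants, the least disturbance of such a separation over all networks of noisy beam splitters, allowing samples of unequal intensities. It is governed by the varentropy of the intensity profile. For $n=2^m$ identical samples, we construct an exact separation in which any input light crosses at most 48 beam splitters on average, however large $n$ is. It gives unbiased estimators whose variances are $1+O(\epsilon)$ times the noiseless ones at noise level $\epsilon$, uniformly in $n$.

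*Key words and phrases:* beam splitter, expander, quantum Gaussian state, quantum Zeno effect, varentropy.

## 1. Introduction

The location of a Gaussian $P$-function is best estimated by the heterodyne measurement, and its scale by the counting measurement. One mode cannot be subjected to both. Hayashi [12] resolved this conflict by a network of beam splitters which concentrates the location of $n$ samples in one mode and leaves the others for counting. Tsuda, Matsumoto and Hayashi [21] gave each beam splitter an independent error of angle with variance $\epsilon\log 2$. They showed that the concentrated amplitude shrinks by the factor $n^{-\epsilon/2}$, and they recommended stopping the operation after a fixed number of steps. The same binary tree is used in recent work on Gaussian states [4, 19].

We ask whether this growth of the disturbance belongs to the task itself. What the statistician needs is that the location signal and the residual light leave through different sets of ports. We call such an operation a *separation*. If modes in the vacuum state are available, the signal may stay spread over many ports.

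It turns out that identical samples can be separated exactly with disturbance at most $34\epsilon$ for every $n=2^m$ (Theorem 1). For unequal intensities we find the least disturbance up to absolute constants (Theorems 2 and 3). For small $\epsilon$ it is of order $\epsilon(1+\sqrt V)$, where $V$ is the variance of the logarithm of the intensity, called the varentropy. Finally, we return to the estimation problem (Theorem 4). The excess variance, which is of order $\epsilon\log(1/\epsilon)$ at the origin for the best stopping rule of [21], becomes $O(\epsilon)$.

The closest earlier results that we know concern communication complexity. The cost of preparing a bipartite state is governed by its entanglement entropy, while the cost of reflecting about it is related to the entanglement spread of Hayden and Winter [13]; see [3, 11]. In particular, Aharonov et al. [1] used expanders to test a maximally entangled state within error $\delta$ at cost $O(\log(1/\delta))$. We also use expanders. A direct transcription of that method would give an approximate separation with disturbance $O(\epsilon\log(1/\epsilon))$. Our networks are exact, the logarithm is absent, and the spread is replaced by a second moment for which the upper and lower bounds agree.

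Our measure of cost is an optical form of the Las Vegas complexity of Belovs and Yolcu [6]. Belovs and Jeffery [5] removed the logarithm of error reduction in the idealized model of transducers, and their method is applied to reflections in [9]. Here the network has to be finite and free of feedback, and every beam splitter is charged, including those used for error reduction. We achieve this by a recursion based on the interaction-free measurement of Kwiat et al. [15]. Vacuum modes are also used against optical noise in unitary averaging [17, 18], where errors are converted into heralded loss. In our problem, lost light counts as disturbance.

## 2. Problem

We use the description of [21]. Mode $j$ has an unobservable complex amplitude $A_j+iB_j$. The heterodyne measurement gives $X_j+iY_j$, which is this amplitude plus a complex normal error of mean square 1. The counting measurement gives a Poisson variable $Z_j$ of mean $A_j^2+B_j^2$. A beam splitter of angle $\tau$, whose transparency is $\cos^2\tau$, rotates the amplitudes of two modes by $\tau$.

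Let $n\ge2$, and let $w\in\mathbf R^n$ be a known unit vector, called the *profile*. The amplitudes of the $n$ samples are independent complex normal variables with means $\sqrt n\,\zeta w_j$ and mean square deviation $\nu$. The parameters $\zeta=\theta+i\eta$ and $\nu>0$ are unknown. Identical samples have the profile
$$u:=(1,\dots,1)/\sqrt n .$$

We may add finitely many *empty* modes, of amplitude 0, so that $\mathbf R^n\subset\mathbf R^N$. A *network* is a finite sequence of beam splitters on these $N$ modes, fixed in advance. It acts by a real orthogonal matrix. In constructions we also permute modes and change signs. These steps can be moved to the end of the network, where they only affect the bookkeeping of the data. We call $\|x\|^2$ the *energy* of a vector $x$.

A *separation* for $w$ is an isometry $S:\mathbf R^n\to\mathbf R^N$ for which there is a set $\mathcal H$ of modes such that $Sw$ is supported in $\mathcal H$, and $Sx$ is supported outside $\mathcal H$ for all $x\perp w$. It is a *concentration* if $\mathcal H$ has one element. If $N=n$, every separation is a concentration, by counting dimensions.

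**REMARK 1.** After a separation, apply the heterodyne measurement in $\mathcal H$ and the counting measurement elsewhere. The components of the input along $w$ and orthogonal to $w$ are independent, and the total count is a sum of $n-1$ independent geometric variables in distribution. Hence $\langle Sw,X+iY\rangle/\sqrt n$ and $\sum Z_j/(n-1)$ are unbiased, and the covariance matrix for $(\theta,\eta,\nu)$ is
$$\operatorname{diag}\Big(\frac{\nu+1}{2n},\ \frac{\nu+1}{2n},\ \frac{\nu(\nu+1)}{n-1}\Big).\tag{2.1}$$
This is Hayashi's asymptotically optimal value. So all separations are equally good when there is no noise.

As in [21], let every angle have an independent error distributed as $N(0,\sigma^2)$, where $\sigma^2=\epsilon\log2$. We assume $0<\epsilon\le1$. Let $U$ be the resulting random matrix, and let $U_0$ be the matrix without errors. The *disturbance* of the network with respect to $S$ is
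$$\Delta:=\max_{x\in\mathbf R^n,\ \|x\|=1}E\|Ux-Sx\|^2 .$$
Our problem is to find $\Delta_\epsilon(w)$, the infimum of $\Delta$ over all networks and all separations for $w$. The network may depend on $\epsilon$, and $U_0$ need not agree with $S$. Throughout, $C$ denotes positive absolute constants.

## 3. Noisy transformation and Hayashi's concentration

Put $\lambda:=2^{-\epsilon/2}$ and $\gamma:=1-\lambda^2$, and note that $\gamma\ge\epsilon/2$. Let $R_1,\dots,R_T$ be the matrices of the noisy beam splitters, and let $R_t^0$ be their values without errors. Let $\Pi_t$ be the projection onto the two modes of the $t$-th beam splitter. Then
$$M_t:=ER_t=R_t^0\big(I-(1-\lambda)\Pi_t\big),\qquad M:=EU=M_T\cdots M_1 .$$
For a unit vector $x$, we have
$$E\|Ux-Sx\|^2=2-2\langle Sx,Mx\rangle=\big(1-\|Mx\|^2\big)+\|Mx-Sx\|^2.\tag{3.1}$$
The matrix $M$ also describes correct beam splitters which each lose the fraction $\gamma$ of the energy. Thus Theorems 1 to 3 can also be read as statements about loss.

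**REMARK 2.** No network concentrates identical samples better than Hayashi's binary tree. A plane rotation has norm 1 on $\ell^2$ and at most $\sqrt2$ on $\ell^\infty$. By the Riesz–Thorin theorem, its norm on $\ell^p$, with $p=2/(1-\epsilon)$, is at most $1/\lambda$. So every $M_t$ is a contraction of $\ell^p$, and $\|Mu\|_\infty\le\|u\|_p=n^{-\epsilon/2}$. By (3.1), for every concentration $S$,
$$E\|Uu-Su\|^2\ge2(1-n^{-\epsilon/2}),\tag{3.2}$$
and equality holds for the tree when $n=2^m$. This argument is akin to Ailon's entropy bound for the Fourier transform [2].

For $x\in\mathbf R^N$, put $z_t:=R^0_t\cdots R^0_1x$ and $m_t:=M_t\cdots M_1x$. Define
$$D(x):=\sum_t\|\Pi_tz_{t-1}\|^2,\qquad D'(x):=\sum_t\|\Pi_tm_{t-1}\|^2 .$$
We call the quadratic form $D$ the *exposure*. For a unit vector, it is the number of beam splitters crossed, averaged with respect to energy. The exposure of the inverse network at $U_0x$ equals $D(x)$. Summing the energy lost at each step gives
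$$\gamma D'(x)=\|x\|^2-\|Mx\|^2.\tag{3.3}$$

**REMARK 3.** For every network and every $x$,
$$E\|Ux-U_0x\|^2\le\sigma^2D(x),\qquad D'(x)\le2D(x).\tag{3.4}$$
Indeed, call the first left-hand side $d$. Telescoping $\langle z_t,m_t\rangle$ gives
$$d=2(1-\lambda)\sum_t\langle\Pi_tz_{t-1},\Pi_tm_{t-1}\rangle\le2(1-\lambda)\sqrt{D(x)D'(x)} .$$
As in (3.1), we have $\gamma D'(x)\le d$. Therefore
$$d\le4\,\frac{1-\lambda}{1+\lambda}\,D(x)=4\tanh(\sigma^2/4)D(x)\le\sigma^2D(x),$$
and $D'(x)\le d/\gamma\le2D(x)$.

A *bank* is a list of $n$ modes. A *layer* consists of $n$ beam splitters of one nominal angle, joining corresponding modes of two banks. Put $\rho_w:=I-2ww^\top$. We say that a network *realizes $\rho_w$ with cost $D$* if $U_0(x,0)=(\rho_wx,0)$ and $D(x,0)\le D\|x\|^2$ for all $x\in\mathbf R^n$.

**REMARK 4.** Suppose that $\rho_w$ is realized with cost $D$. Split $x$ into $(x,x)/\sqrt2$ by one layer, apply $\rho_w$ to the second bank, and recombine by another layer. The output is
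$$\tfrac12(x+\rho_wx,\ x-\rho_wx)=\big(x-\langle w,x\rangle w,\ \langle w,x\rangle w\big).\tag{3.5}$$
This is a separation, and its exposure is at most $(2+D/2)\|x\|^2$.

## 4. Separation of identical samples

In this section we show that the loss (3.2) can be avoided.

**THEOREM 1.** *Let $n=2^m$. There is a network realizing $\rho_u$ with cost 92. Consequently, there is a network which performs the separation (3.5) for $w=u$ exactly, with*
$$D(x)\le48\|x\|^2\quad(x\in\mathbf R^n),\qquad\Delta\le34\epsilon .$$
*It does not depend on $\epsilon$, and it has at most $Cnm^C$ beam splitters, all of transparency $1/2$ or $3/4$.*

**PROOF.** First we define a *filter* from $n\times n$ permutation matrices $P_1,\dots,P_d$, where $d=2^k$. Using $d-1$ new empty banks, split the first bank into $d$ copies of $x/\sqrt d$ by $k$ stages of balanced layers. Apply $P_i$ to the $i$-th copy, and then undo the splitting. The first bank now carries $d^{-1}\sum_iP_ix$. The filter has $2(d-1)$ layers, and its exposure is at most $2k$ times the energy. It fixes the vector $(u,0)$.

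If $\mathcal F$ is any product of filters, it follows that
$$\mathcal F^{-1}\circ(\rho_u\text{ on the first bank})\circ\mathcal F=(\rho_u\text{ on the first bank}),\tag{4.1}$$
because both sides are the reflection with normal vector $(u,0)$.

To begin, take the product $\mathcal F$ of $m$ filters with $d=2$. The $i$-th uses the identity and the change of the $i$-th binary digit of the index. After $\mathcal F$, the first bank carries $\langle u,x\rangle u$, on which $\rho_u$ is just a change of sign. By (4.1), we obtain a network $\mathcal N_0$ with $4m$ layers which realizes $\rho_u$ with cost $4m$.

Next we construct $\mathcal N_r$ from $\mathcal N_{r-1}$. Marcus, Spielman and Srivastava [16, Theorem 1.1] proved that, for every $n$ and every $d\ge3$, there are $d$ permutation matrices whose sum has norm at most $2\sqrt{d-1}$ on $u^\perp$. Let $\mathcal F$ be the corresponding filter with $d=16$, and put $\Lambda:=\frac1{16}\sum_iP_i$. Then $\Lambda u=u$, $\Lambda u^\perp\subset u^\perp$, and
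$$\|\Lambda x\|^2\le\tfrac14\|x\|^2\qquad(x\perp u).$$
The network $\mathcal N_r$ is the left-hand side of (4.1), with the middle factor carried out as follows. Take a new empty *side bank*, and join it to the first bank by six successive layers of angle $\pi/6$. In each of the five gaps between these layers, apply a copy of $\mathcal N_{r-1}$ to the side bank, each copy having its own empty banks. Finally, change the sign of the first bank.

Let $z$ be the vector on the first bank before the six layers. We consider two cases.

- If $z\perp u$, the five copies act as the identity. The six layers form a rotation by $\pi$ and give $(-z,0)$. The input to the $i$-th copy is $\pm\sin(i\pi/6)z$, so the five inputs have total energy $3\|z\|^2$.
- If $z$ is a multiple of $u$, each copy changes the sign of the side bank. Every second layer then undoes the preceding one, and the result is $(z,0)$. The five inputs are $\pm z/2,\,0,\,\pm z/2,\,0,\,\pm z/2$, with total energy $\frac34\|z\|^2$.

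With the final sign, the middle factor is exactly $\rho_u$, and its additional banks are left empty. Thus $\mathcal N_r$ realizes $\rho_u$.

Now let the input to $\mathcal N_r$ be $x=x^\perp+x^\parallel$, with $x^\perp\perp u$ and $x^\parallel$ a multiple of $u$. Then $z=\Lambda x^\perp+x^\parallel$, and the two parts are orthogonal at the entrance of each copy. Hence the total energy entering the five copies is
$$3\|\Lambda x^\perp\|^2+\tfrac34\|x^\parallel\|^2\le\tfrac34\|x\|^2.\tag{4.2}$$
In other words, the filter keeps the residual light away from the copies, and the weak coupling keeps the signal away from them.

Outside the five copies there are $30+6+30=66$ layers, with exposure at most $(8+6+8)\|x\|^2$. So the costs satisfy $D_r\le22+\frac34D_{r-1}$, and
$$D_r\le88+4m(3/4)^r .$$
Let $r_1$ be the least integer $r\ge0$ with $m(3/4)^r\le1$. Then $D_r\le92$ for all $r\ge r_1$.

The number of layers of $\mathcal N_r$ is $L_r=66+5L_{r-1}\le(4m+17)5^r$. For use in Section 6, let $r_2$ be the least integer with $(5/4)^{r_2}\ge L_{r_1}$, and choose the network $\mathcal N_{r_1+r_2}$. Since $r_1+r_2\le C\log(m+1)$, it has at most $Cm^C$ layers. Remarks 3 and 4 complete the proof, as $48\log2<34$. $\Box$

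## 5. Separation of samples with unequal intensities

For a general profile, put $h_j:=\log_2(1/w_j^2)$ and
$$H:=\sum_jw_j^2h_j,\qquad V(w):=\sum_jw_j^2(h_j-H)^2,$$
where indices with $w_j=0$ are omitted. These are the entropy and the varentropy. Identical samples have the largest entropy, and their varentropy is 0.

**THEOREM 2.** *For every profile $w$, some network performs the separation (3.5) exactly, with $D(x)\le C(1+\sqrt{V(w)})\|x\|^2$ for all $x\in\mathbf R^n$.*

**PROOF.** We combine Theorem 1 with Kraft's construction of prefix codes and with amplitude amplification [8]. We may assume that all $w_j>0$. Put
$$d_j:=1+|h_j-H|,\qquad\Gamma^2:=\sum_jw_j^2d_j^2,\qquad k_j:=\lceil H-h_j+\log_2d_j\rceil .$$
Then $1\le\Gamma\le1+\sqrt{V(w)}$, and
$$|k_j|\le2d_j,\qquad2^Hw_j^2d_j\le2^{k_j}\le2^{H+1}w_j^2d_j .$$
Let $K$ be the power of two with $2^{H+1}\Gamma^2\le K<2^{H+2}\Gamma^2$, so that $\sum_j2^{k_j}\le K$. Take $K$ new *reference modes*, and let $u_K$ be their uniform unit vector. Put $q:=\lceil\pi\Gamma\rceil$ and $\varphi:=\pi/(2q)$, so that $\varphi\le1/(2\Gamma)$.

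First we construct an auxiliary network $\mathcal P$. Lay intervals of lengths $2^{k_j}$ end to end in $[0,K)$, starting at 0, in decreasing order of length. They are all dyadic intervals, and we call them *targets*. Identify the reference modes with the unit intervals. For a target with $k_j>0$, merge its $2^{k_j}$ modes by a balanced binary tree. To produce the targets with $k_j<0$, successively halve each dyadic interval of length at most 1 which strictly contains a target, using a balanced beam splitter and a new empty mode.

On the input $u_K$, the mode of target $j$ now has amplitude $(2^{k_j}/K)^{1/2}$. Join it to sample mode $j$ by a beam splitter which transfers the fraction $t_j$ of the amplitude, where
$$t_j^2:=\frac{Kw_j^2\sin^2\varphi}{2^{k_j}}\le\frac1{d_j}.$$
This completes $\mathcal P$. We have
$$\psi:=\mathcal Pu_K=w\sin\varphi+g\cos\varphi ,$$
where $g$ is a unit vector vanishing on the sample modes.

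We need two bounds on exposures. For $i\ge0$, the targets shorter than $2^{-i}$ fill an interval which starts at a multiple of $2^{-i}$. So the halved intervals of length $2^{-i}$ have total length at most $2^{-i}+\sum_{k_j<-i}2^{k_j}$. Summing over $i$, and adding the trees and the last beam splitters, we get
$$D_{\mathcal P^{-1}}(\psi)=D_{\mathcal P}(u_K)\le\frac{2+\sum_j(|k_j|+1)2^{k_j}}K\le\frac{2+3\cdot2^{H+1}\Gamma^2}K\le4 .$$
If instead $x\in\mathbf R^n$ enters $\mathcal P^{-1}$ through the sample modes, target $j$ receives the energy $t_j^2x_j^2$. The beam splitters halving intervals of length $2^{-i}$ act on disjoint pairs, and they receive light only from targets with $k_j<-i$. Each stage of a merging tree receives light only from its own target. Hence
$$D_{\mathcal P^{-1}}(x)\le\sum_j(1+|k_j|t_j^2)x_j^2\le3\|x\|^2 .$$
Every $z$ in the space $\mathcal E:=\mathbf R^n\oplus\mathbf Rg$ can be written as $x+b\psi$ with $x\in\mathbf R^n$, $|b|\le2\|z\|$ and $\|x\|\le3\|z\|$. Thus $D_{\mathcal P^{-1}}(z)\le C\|z\|^2$ on $\mathcal E$.

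Now let one *round* consist of $\mathcal P^{-1}$, the reflection of Theorem 1 on the reference modes, $\mathcal P$, and a change of sign of all modes other than the sample modes. On $\mathcal E$, a round acts as $\rho_g\rho_\psi$. The vector before $\mathcal P^{-1}$ and the vector after $\mathcal P$ both lie in $\mathcal E$, so the exposure of a round is at most $C$ times the energy.

A round fixes every $x\in\mathbf R^n$ orthogonal to $w$, and it rotates the plane of $w$ and $g$ by $2\varphi$. Therefore $q$ rounds realize $\rho_w$ with cost $Cq$. Remark 4 completes the proof. $\Box$

At a given noise level, it may be better to give up a small part of the signal. This leads to the quantity
$$\Phi_\epsilon(w):=\min_{J,\,c}\bigg\{\sum_{j\notin J}w_j^2+\epsilon\Big(\sum_{j\in J}w_j^2(h_j-c)^2\Big)^{1/2}\bigg\},$$
where $J$ runs over all sets of indices and $c$ over $\mathbf R$. The next theorem shows that no other device helps by more than a constant factor.

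**THEOREM 3.** *For every $n$, every profile $w$ with $\max_jw_j^2\le1/2$, and every $0<\epsilon\le1$,*
$$C^{-1}\big(\epsilon+\Phi_\epsilon(w)\big)\le\Delta_\epsilon(w)\le C\big(\epsilon+\Phi_\epsilon(w)\big).$$

**PROOF.** For the upper bound, fix $J$ and $c$, and put $p:=\sum_{j\notin J}w_j^2$. Since $\Delta\le4$ always, we may assume $p\le1/2$. Let $\tilde w$ be the normalized restriction of $w$ to $J$. Then
$$V(\tilde w)\le2\sum_{j\in J}w_j^2(h_j-c)^2,\qquad\|w-\tilde w\|^2\le2p .$$
Take the network of Theorem 2 for $\tilde w$, and let $\tilde S$ be its separation. Let $O$ be the plane rotation taking $w$ to $\tilde w$. Then $\tilde SO$ is a separation for $w$, and $\|O-I\|^2\le2p$. By (3.4), the disturbance with respect to $\tilde SO$ is at most $C\epsilon(1+\sqrt{V(\tilde w)})+4p$, as required.

For the lower bound, fix any network and any separation $S$, with disturbance $\Delta$. Permutations and signs can be absorbed into $S$.

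First we show $\Delta\ge\epsilon/2$. If sample mode $j$ meets a beam splitter, the coordinate vector $e_j$ has $D'(e_j)\ge1$, and $\Delta\ge\gamma$ by (3.1) and (3.3). Suppose that no sample mode meets one, so that $Ux=x$. If some sample mode $j$ belongs to $\mathcal H$, then $\|e_j-Se_j\|^2\ge1-w_j^2\ge1/2$. Otherwise $\|w-Sw\|^2=2$.

Next we show $\Phi_\epsilon(w)\le C\Delta$. Since $\Phi_\epsilon(w)\le1$, we may assume $\Delta\le1$. Let $c$ be a median of the $h_j$ under the weights $w_j^2$, and put
$$L:=\sqrt\Delta/\epsilon,\qquad f(h):=\max\{-L,\min\{L,h-c\}\}.$$
Let $\bar f$ and $s^2$ be the mean and the variance of $f(h_j)$ under these weights. Define a nonlinear map by
$$\Omega(x)_j:=x_j\big(f(\log_2x_j^{-2})-\bar f\,\big),$$
with the value 0 when $x_j=0$. This is a truncation of the map of Kalton and Peck [14]. What follows is a commutator estimate of the type of Rochberg and Weiss [20], made for one beam splitter at a time.

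Let $r>0$ and $\kappa:=f(\log_2r^{-2})-\bar f$. If $v\in\mathbf R^2$ and $\|v\|\le r$, then
$$|\Omega(v)_j-\kappa v_j|\le2|v_j|\log_2(r/|v_j|)\le1.1\,r,$$
so $\|\Omega(v)-\kappa v\|\le2r$. Apply this to $\Pi_tx$ and to $M_t\Pi_tx$, with $r=\|\Pi_tx\|$. The linear terms cancel, and we obtain
$$\|\Omega(M_tx)-M_t\Omega(x)\|\le4\|\Pi_tx\|.\tag{5.1}$$
The vector on the left is supported on the two modes of $\Pi_t$.

Note that $\Omega(w)\perp w$ and $\|\Omega(w)\|=s$. Suppose $s>0$, and put
$$v:=\Omega(w)/s,\qquad y:=Sv,\qquad m_t:=M_t\cdots M_1w,\qquad y_t:=M_{t+1}^\top\cdots M_T^\top y .$$
By (3.1), both $\|Mw\|$ and $\|M^\top y\|$ are at least $1-\Delta/2$. Hence (3.3) and its transposed version give
$$\sum_t\|\Pi_tm_{t-1}\|^2\le\Delta/\gamma,\qquad\sum_t\|\Pi_ty_t\|^2\le\Delta/\gamma .$$
By telescoping, (5.1) and the Schwarz inequality,
$$\big|\langle y,\Omega(Mw)-M\Omega(w)\rangle\big|=\Big|\sum_t\langle y_t,\Omega(m_t)-M_t\Omega(m_{t-1})\rangle\Big|\le\frac{8\Delta}\epsilon .\tag{5.2}$$

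On the one hand, $\langle y,M\Omega(w)\rangle=s\langle Sv,Mv\rangle\ge s/2$. On the other hand, $y$ is supported outside $\mathcal H$, and the part of $Mw$ outside $\mathcal H$ has norm at most $\sqrt\Delta$ by (3.1). Since $|f-\bar f|\le2L$,
$$|\langle y,\Omega(Mw)\rangle|\le2L\sqrt\Delta=2\Delta/\epsilon .$$
Thus (5.2) gives $s\le20\Delta/\epsilon$, which also holds if $s=0$.

Finally, 0 is a median of $f(h_j)$, so $|\bar f|\le s$. Therefore
$$\sum_jw_j^2\min\{L^2,(h_j-c)^2\}=s^2+\bar f^2\le800\Delta^2/\epsilon^2 .$$
With $J:=\{j:|h_j-c|\le L\}$, this gives $\Phi_\epsilon(w)\le(800+\sqrt{800})\Delta$. $\Box$

**REMARK 5.** For fixed $w$ and small $\epsilon$, we have $\Phi_\epsilon(w)=\epsilon\sqrt{V(w)}$. By (3.4) and Theorem 3, the exposure in Theorem 2 is therefore optimal up to a constant factor whenever $\max_jw_j^2\le1/2$.

For identical samples, $\Delta_\epsilon(u)$ is of order $\epsilon$ for all $n\ge2$. If one sample carries half of the signal energy and the others share the rest equally, the order is $\min\{1,\epsilon\log n\}$. So the second profile is much harder to separate, although it has only about half the entropy.

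## 6. Estimation without stopping the transformation

We now use the network of Theorem 1 on $n=2^m$ identical samples. A small disturbance alone does not control the variances, because the signal has energy $n|\zeta|^2$ and a random part of it reaches the counters. We must also show that this part fluctuates little.

Apply the counting measurement to the first output bank in (3.5), and the heterodyne measurement to the second. The other banks are discarded. Let
$$Z:=\sum_jZ_j,\qquad W:=\frac1{\sqrt n}\sum_j(X_j+iY_j).$$
Let $F_1$ and $F_2$ be the $n\times n$ blocks of $U$ leading from the samples to these two banks, and put
$$g:=\langle u,F_2u\rangle,\quad k:=\|F_2^\top u\|^2,\quad p:=\|F_1u\|^2,\quad q:=\operatorname{tr}F_1^\top F_1 .$$
With $b:=Ep/E(g^2)$, we define the estimators
$$\check\theta+i\check\eta:=\frac W{\sqrt n\,Eg},\qquad\check\nu:=\frac{Z-b(|W|^2-1)}{Eq-b\,Ek}.$$
As with the corrections in [21], the coefficients depend only on $n$ and $\epsilon$.

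**THEOREM 4.** *There is an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and every $n=2^m$, these estimators are unbiased. With $\beta:=1+\nu+\theta^2+\eta^2$, they satisfy*
$$\operatorname{Var}\check\theta,\ \operatorname{Var}\check\eta\le\frac{\nu+1+C\epsilon\beta}{2n},\qquad\operatorname{Var}\check\nu\le\frac{\nu(\nu+1)+C\epsilon\beta^2}{n-1}.$$

**PROOF.** We use two standard facts about a smooth function $f$ of independent $N(0,\sigma^2)$ variables [7, Theorems 3.20 and 5.5]. The first is the Poincaré inequality $\operatorname{Var}f\le\sigma^2E\|\nabla f\|^2$. The second is that $\|\nabla f\|\le a$ implies $Ee^{s(f-Ef)}\le e^{s^2\sigma^2a^2/2}$ for all real $s$.

The index $\ell$ refers to layers and $t$ to single beam splitters. We write $R_\ell$, $M_\ell$, $\Pi_\ell$ for a whole layer, and put $x_\ell:=R_\ell\cdots R_1u$ and $m_\ell:=Ex_\ell$.

*(i) Linear fluctuations.* By construction, $m_\ell$ is constant on each bank. So $\|\Pi_tm_{\ell-1}\|^2=\|\Pi_\ell m_{\ell-1}\|^2/n$ for each $t$ in layer $\ell$. For a fixed vector $y$ with $\|y\|\le1$, write
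$$\langle y,x_\ell-m_\ell\rangle=\sum_{i\le\ell}\langle R_{i+1}^\top\cdots R_\ell^\top y,\ (R_i-M_i)m_{i-1}\rangle .$$
The $i$-th term does not depend on earlier layers. Given the later layers, it has mean 0, and its squared gradient in the errors of layer $i$ is at most $\|\Pi_im_{i-1}\|^2/n$. Integrate over the layers in increasing order, and use $D'(u)\le96$. This gives
$$E\exp\big(s\langle y,x_\ell-m_\ell\rangle\big)\le\exp(48\sigma^2s^2/n).\tag{6.1}$$
In particular, $\operatorname{Var}g\le C\epsilon/n$ and $E(g-Eg)^4\le C/n^2$.

*(ii) Energy in the noisy recursion.* For $0\le r\le r_2$, the network contains $5^r$ copies of $\mathcal N_{r_1+r_2-r}$. For $r<r_2$, let *generation* $r$ consist of the 66 outer layers of each of these copies. Let generation $r_2$ consist of all layers of the copies of $\mathcal N_{r_1}$. Add the two layers of Remark 4 to generation 0. By the choice of $r_2$, generation $r$ has at most $68(5/4)^r$ layers per copy, and so at most $68\cdot7^r$ layers in all.

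Consider a copy with $r<r_2$. Its input $z$ is independent of its own errors, and its other banks start empty. Its cost is at most 92. By (3.4), applied to initial segments of the copy, each of the five inner inputs differs from its noiseless value by at most $92\sigma^2\|z\|^2$ in mean square. By (4.2), their expected total energy, given $z$, is at most
$$\big(\sqrt{3/4}+\sigma\sqrt{460}\big)^2\|z\|^2\le0.76\|z\|^2$$
if $\epsilon_0$ is small. No layer of a copy carries more energy than enters the copy. Since $0.76\cdot5/4=0.95$, every $x\in\mathbf R^n$ satisfies
$$\sum_{\ell\text{ in generation }r}E\|\Pi_\ell R_\ell\cdots R_1x\|^2\le68(0.95)^r\|x\|^2.\tag{6.2}$$

*(iii) The variance of $q$.* Let $\Pi$ be the projection onto the counted bank. Let $\Xi_\ell$ be the $N\times n$ matrix obtained by restricting $R_\ell\cdots R_1$ to $\mathbf R^n$, and let $U_{>\ell}$ be the product of the later layers. Then $q=\|\Pi U_{>\ell}\Xi_\ell\|_F^2$ in the Frobenius norm. For $t$ in layer $\ell$, the derivative in the $t$-th error satisfies
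$$|\partial_tq|\le2\,\|\Pi_tU_{>\ell}^\top\Pi U_{>\ell}\Xi_\ell\|_F\,\|\Pi_t\Xi_\ell\|_F\le2\sqrt2\,\|\Pi_t\Xi_\ell\|_F .$$
The Poincaré inequality and (6.2), applied to the $n$ columns, give $\operatorname{Var}q\le C\epsilon n$.

*(iv) The variance of $p$.* Put $Q_\ell:=E(U_{>\ell}^\top\Pi U_{>\ell})$, so that $0\le Q_\ell\le I$. The conditional expectation of $p$ given the first $\ell$ layers is $\langle x_\ell,Q_\ell x_\ell\rangle$. For $t$ in layer $\ell$, put
$$v_\ell:=Q_\ell m_\ell,\qquad\alpha_t:=\|\Pi_tx_\ell\|^2,\qquad\omega_t:=\|\Pi_tQ_\ell(x_\ell-m_\ell)\|^2 .$$
Applying the Poincaré inequality to each martingale difference, we get
$$\operatorname{Var}p\le8\sigma^2\sum_\ell\sum_{t\in\ell}\Big(\|\Pi_tv_\ell\|^2E\alpha_t+E(\alpha_t\omega_t)\Big).\tag{6.3}$$
The coordinates of $m_\ell$ are at most $n^{-1/2}$ in absolute value. So (6.1) gives
$$E\alpha_t^4\le Cn^{-4},\qquad E\omega_t^4\le Cn^{-4},\qquad P(\omega_t>s/n)\le4e^{-s/C}.$$
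For $t$ in generation $r$, split the expectation at $\omega_t=C(r+1)/n$ with a sufficiently large $C$. Hölder's inequality gives
$$E(\alpha_t\omega_t)\le\frac{C(r+1)}nE\alpha_t+\frac C{n^28^r}.$$
Generation $r$ has at most $68\cdot7^rn$ beam splitters. Together with (6.2), this shows $\sum_tE(\alpha_t\omega_t)\le C/n$.

For the other term of (6.3), write $Q_{\ell-1}=M_\ell^\top Q_\ell M_\ell+K_\ell$, where
$$K_\ell:=E\big((R_\ell-M_\ell)^\top Q_\ell(R_\ell-M_\ell)\big),\qquad0\le K_\ell\le I-M_\ell^\top M_\ell=\gamma\Pi_\ell .$$
Then $v_{\ell-1}=M_\ell^\top v_\ell+K_\ell m_{\ell-1}$. With $a_\ell:=\|\Pi_\ell v_\ell\|$ and $c_\ell:=\|\Pi_\ell m_{\ell-1}\|$, we have
$$\|v_{\ell-1}\|^2-\|v_\ell\|^2\le(\lambda a_\ell+\gamma c_\ell)^2-a_\ell^2\le-\tfrac\gamma2a_\ell^2+3\gamma c_\ell^2 .$$
At the last layer, $\|v_\ell\|^2=\|\Pi Mu\|^2\le34\epsilon$. Also $\sum c_\ell^2\le96$. Summing over $\ell$ gives $\sum a_\ell^2\le C$. Since $E\alpha_t\le C/n$, we conclude from (6.3) that $\operatorname{Var}p\le C\epsilon/n$.

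*(v) The estimators.* Theorem 1 and (3.1) give
$$Eg\ge1-17\epsilon,\qquad Ep\le34\epsilon,\qquad(n-1)(1-34\epsilon)\le Eq\le n-1+34\epsilon .$$
For the last bounds, evaluate the trace in an orthonormal basis containing $u$. Since $k\le1$, we have $b\le C\epsilon$, and the denominator of $\check\nu$ is at least $(n-1)(1-C\epsilon)>0$.

Given the errors, $W$ is complex normal with mean $\sqrt n\,\zeta g$ and mean square deviation $1+\nu k$. So $\check\theta$ is unbiased, and
$$\operatorname{Var}\check\theta=\frac{1+\nu Ek+2n\theta^2\operatorname{Var}g}{2n(Eg)^2}.$$
The same holds for $\check\eta$. By (i), the first assertion follows.

Given the errors, $Z$ is a Poisson variable whose mean is a quadratic form in the normal input, with matrix $Q:=F_1^\top F_1$. Its conditional mean is $n|\zeta|^2p+\nu q$. Since $Q^2\le Q$, its conditional variance is
$$n|\zeta|^2p+\nu q+\nu^2\operatorname{tr}Q^2+2\nu n|\zeta|^2\|Qu\|^2\le\nu(\nu+1)q+(2\nu+1)n|\zeta|^2p .$$
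We also have $E|W|^2-1=n|\zeta|^2E(g^2)+\nu Ek$, so $\check\nu$ is unbiased. By (iii) and (iv),
$$\begin{aligned}\operatorname{Var}Z&\le\nu(\nu+1)Eq+(2\nu+1)n|\zeta|^2Ep+2n^2|\zeta|^4\operatorname{Var}p+2\nu^2\operatorname{Var}q\\&\le(n-1)\big(\nu(\nu+1)+C\epsilon\beta^2\big).\end{aligned}$$
By (i), $E|W-EW|^4\le C\beta^2$, and hence $\operatorname{Var}|W|^2\le Cn\beta^2$. Thus the term $b|W|^2$ changes the standard deviation of the numerator of $\check\nu$ by at most $C\epsilon\sqrt n\,\beta$. This proves the second assertion. $\Box$

## 7. Comparison and conclusion

Let us compare the schemes at $\theta=\eta=0$. Define the *excess* as the upper limit, as $n\to\infty$, of $n$ times the sum of the three variances, minus the noiseless value $(\nu+1)^2$ given by (2.1).

Suppose that the tree is stopped at step $m_0$. At the origin, its outputs are independent and identically distributed. The bias correction of [21] multiplies the variances of the location estimators by $2^{\epsilon m_0}$. Moreover, the fraction $2^{-m_0}$ of the modes contributes $(\nu+1)^2$, in place of $\nu(\nu+1)$, to the variance of the scale estimator. This gives the following table.

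| Scheme | Excess at the origin |
|---|---|
| No transformation | $\nu+1$ |
| Tree stopped at step $m_0$ | $(\nu+1)(2^{\epsilon m_0}-1+2^{-m_0})$ |
| Best $m_0$, as $\epsilon\to0$ | $(1+o(1))(\nu+1)\,\epsilon\log(1/\epsilon)$ |
| Separation (Theorem 4) | at most $C(\nu+1)^2\epsilon$ |

The growth of the disturbance found in [21] is unavoidable for concentration, and hence for all networks without empty modes. It is not unavoidable for the estimation problem. With empty modes, the difficulty of a separation depends on how unequal the samples are, as measured in Theorem 3, and not on how many there are.

Our results concern orders of magnitude, and we have not optimized the constants. The bound 48 falls below the depth of Hayashi's tree only when $n>2^{48}$, and the value of $\epsilon_0$ given by the proof is very small. As in [21], any two modes may be joined at no extra cost. It remains to find the best constant in Theorem 1, and the least $n$ for which empty modes are useful.
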